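# A short proof of the stability conditions for Gated Recurrent Units neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the conditions of Bonassi, Farina and Scattolini for the Input-to-State Stability (ISS) and the Incremental Input-to-State Stability ($\delta$ISS) of Gated Recurrent Units (GRUs), with unity-bounded inputs and initial states in an arbitrary bounded set. The derivative of a GRU trajectory obeys a recursion of the same form as the state, with the same update gate. One elementary lemma on such recursions therefore yields both properties, for single-layer and deep networks. The argument also delivers a less restrictive sufficient condition for $\delta$ISS, which need only be checked with the constants of the unit cube.

*Keywords:* Neural Networks, Gated Recurrent Units, Input-to-State Stability, Incremental Input-to-State Stability.

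## 1. Introduction

Recurrent neural networks, and Gated Recurrent Units (GRUs, [1]) in particular, are common black-box models in data-driven control. Two properties of such models matter when observers and predictive controllers are built on them. Input-to-State Stability (ISS, [2]) bounds the state in terms of the input. Incremental Input-to-State Stability ($\delta$ISS, [3]) bounds the distance between two trajectories in terms of the distance between their inputs. In both cases the effect of the initial conditions must fade.

Miller and Hardt [4] gave contraction conditions on the weights of recurrent networks, and $\delta$ISS conditions for Long Short-Term Memory networks were derived in [5]. For GRUs, Bonassi, Farina and Scattolini [6] obtained weight inequalities that guarantee ISS and $\delta$ISS; see [7] for an extended account and [8] for an application to predictive control. Their $\delta$ISS proof subtracts two trajectories, inserts cross terms, bounds the increment of each gate, and then bounds the resulting coefficients over the range of the update gate. Recent analyses of Minimal Gated Units [9] and Chaos-Free Networks [10] follow the same scheme. Series interconnections of another class of networks are treated in [11].

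Differentiating along trajectories is the standard method of contraction analysis [12], and the Jacobian of a GRU is well known, see e.g. [13]. The role of the update gate as a time scale is discussed in [13, 14]. In [15] a Jacobian bound is used to make the candidate state, though not the full state update, contractive. We are not aware of an earlier derivation of the conditions of [6] along the following lines.

The purpose of this paper is to prove the stability theorems of [6], under the same assumptions, from one observation. A GRU updates its state as $x^+=z\circ x+(1-z)\circ r$, and the sigmoid satisfies $\sigma'=\sigma(1-\sigma)$. The derivative of the gate $z$ thus contains the factor $1-z$, so the derivative of the state again has the form

$$\dot x^+=z\circ \dot x+(1-z)\circ g .$$

It is then enough to study this one recursion. Applied to $x$, the result is ISS. Applied to $\dot x$, it is $\delta$ISS, under a weaker inequality than that of [6]. The proofs use only elementary calculus, and no result from the references is invoked.

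Section 2 introduces the model and the lemma on gated recursions. Single-layer and deep networks are treated in Sections 3 and 4, and an example is given in Section 5. The proofs of the two theorems are in Appendix A, and those for deep networks in Appendix B.

**Notation and preliminaries.** Throughout, $\|\cdot\|$ is the infinity-norm of a vector or the induced norm of a matrix. For a sequence, $\|\boldsymbol u\|=\sup_k\|u(k)\|$. The time index $k$ is often dropped, and $v^+$ stands for $v(k+1)$. The symbol $\circ$ is the element-wise product. The functions $\sigma(t)=1/(1+e^{-t})$ and $\phi=\tanh$ act element-wise and satisfy

$$0<\sigma<1,\qquad \sigma'=\sigma(1-\sigma)\le\tfrac14,\qquad |\phi|<1,\qquad 0<\phi'\le1 .$$

We write $\|W\;\;U\;\;b\|$ for the norm of the block matrix $[W\;U\;b]$. If $\|u\|\le a$ and $\|x\|\le\lambda$, then $\|Wu+Ux+b\|\le\|aW\;\;\lambda U\;\;b\|$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [2]. A linear gain can always be enlarged, so it may be taken positive.

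## 2. Single-layer GRU model

The network has state $x\in\mathbb R^{n_x}$, input $u\in\mathbb R^{n_u}$, and equations

$$
\begin{cases}
x^+=z\circ x+(1-z)\circ r,\\
z=\sigma(W_zu+U_zx+b_z),\\
f=\sigma(W_fu+U_fx+b_f),\\
r=\phi\big(W_ru+U_r(f\circ x)+b_r\big).
\end{cases}\tag{1}
$$

Here $z$ is the update gate, $f$ the forget gate and $r$ the candidate state. The affine output map plays no role and is omitted. The assumptions are those of [6].

**Assumption 1.** The input takes values in a set $\mathcal U\subseteq[-1,1]^{n_u}$.

**Assumption 2.** The initial state $\bar x$ lies in $\check{\mathcal X}=\{x:\|x\|\le\lambda\}$, where $\lambda\ge1$ is fixed but arbitrary.

**Lemma 1.** *The set $\check{\mathcal X}$ is invariant for (1), whatever the input.*

*Proof.* Each $x_j^+$ is a convex combination of $x_j$ and $r_j\in(-1,1)$. ∎

Consequently, whenever $\|\bar x\|\le\lambda$ and $\|\boldsymbol u\|\le1$, at all times

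$$
\begin{aligned}
\|z\|&\le\check\sigma_z:=\sigma(\|W_z\;\;\lambda U_z\;\;b_z\|)<1,\\
\|f\|&\le\check\sigma_f:=\sigma(\|W_f\;\;\lambda U_f\;\;b_f\|)<1,\\
\|r\|&\le\check\phi_r:=\phi(\|W_r\;\;\lambda U_r\;\;b_r\|)<1.
\end{aligned}\tag{2}
$$

A bar in place of the check, as in $\bar\sigma_f$, denotes the same constant computed with $\lambda=1$.

All the stability results come from the next lemma, a componentwise form of the usual comparison argument.

**Lemma 2.** *Let $\zeta,q\in[0,1)$ and $w\ge0$. Suppose that the vector sequences $v,z,g$ satisfy, at all times and for all $j$,*

$$v^+=z\circ v+(1-z)\circ g,\qquad 0\le z_j\le\zeta,\qquad \|g\|\le q\|v\|+w .$$

*Then, with $\rho=1-(1-\zeta)(1-q)<1$,*

$$\|v(k)\|\le\rho^k\|v(0)\|+\frac{w}{1-q}.\tag{3}$$

*Proof.* Let $m=w/(1-q)$. If $\|v\|\le m+e$ with $e\ge0$, then $\|g\|\le m+qe$, and so

$$|v_j^+|\le z_j(m+e)+(1-z_j)(m+qe)\le m+\rho e .$$

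Induction, starting from $e=\|v(0)\|$, gives (3). ∎

## 3. Stability properties of single-layer GRUs

Assumptions 1 and 2 are in force in this section. The two definitions are those of [6].

**Definition 1 (ISS).** The network is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma_u,\gamma_b\in\mathcal K_\infty$ such that

$$\|x(k)\|\le\beta(\|\bar x\|,k)+\gamma_u(\|\boldsymbol u\|)+\gamma_b(\|b_r\|)$$

for all $k\ge0$, all admissible $\bar x$ and $\boldsymbol u$, and all values of $b_r$.

**Theorem 1** ([6, Theorem 1]). *The network (1) is ISS if*

$$\|U_r\|\,\bar\sigma_f<1 .\tag{4}$$

*Proof.* See Appendix A.

Consider now two trajectories $x_a,x_b$ of the same network, with initial states $\bar x_a,\bar x_b$ and inputs $\boldsymbol u_a,\boldsymbol u_b$. Write $\Delta x=x_a-x_b$, $\Delta\bar x=\bar x_a-\bar x_b$ and $\Delta\boldsymbol u=\boldsymbol u_a-\boldsymbol u_b$.

**Definition 2 ($\delta$ISS).** The network is $\delta$ISS if there are $\beta_\Delta\in\mathcal{KL}$ and $\gamma_\Delta\in\mathcal K_\infty$ such that

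$$\|\Delta x(k)\|\le\beta_\Delta(\|\Delta\bar x\|,k)+\gamma_\Delta(\|\Delta\boldsymbol u\|)$$

for all $k\ge0$ and all admissible pairs of initial states and inputs.

The main result involves the constants

$$
\begin{aligned}
\check q&=\|U_r\|\big(\tfrac14\lambda\|U_f\|+\check\sigma_f\big)+\check\sigma_z(\lambda+\check\phi_r)\|U_z\|,\\
\check c&=\|W_r\|+\tfrac14\lambda\|U_r\|\|W_f\|+\check\sigma_z(\lambda+\check\phi_r)\|W_z\|.
\end{aligned}\tag{5}
$$

Its first sentence is [6, Theorem 2].

**Theorem 2.** *The network (1) is $\delta$ISS if*

$$\|U_r\|\Big(\tfrac14\lambda\|U_f\|+\check\sigma_f\Big)<1-\frac14\,\frac{\lambda+\check\phi_r}{1-\check\sigma_z}\,\|U_z\| .\tag{6}$$

*More generally, it is $\delta$ISS whenever $\check q<1$, which (6) implies. In that case, with $\rho=1-(1-\check\sigma_z)(1-\check q)$,*

$$\|\Delta x(k)\|\le\rho^k\|\Delta\bar x\|+\frac{\check c}{1-\check q}\,\|\Delta\boldsymbol u\| .\tag{7}$$

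*Proof.* See Appendix A.

**Remark 1.** In [6] the increment of $z$ is bounded through the Lipschitz constant $\frac14$, which discards the factor $1-z$ of $\sigma'$. This leaves two coefficients that depend on the gate and must be bounded over its range, and the division by $1-z$ in that step produces the denominator in (6). Keeping the factor removes the step. It also improves the condition: the coefficient of $\|U_z\|$ in (6) is $\cosh^2\!\big(\frac12\|W_z\;\;\lambda U_z\;\;b_z\|\big)$ times the one in $\check q$. The estimate of the candidate state is unchanged, being the differential form of the one in [6].

**Remark 2.** The proof of Theorem 1 in [6] relies on a separate analysis of the monotone, finite-time and exponential entry of the state into the unit cube [6, Lemma 2]. It then joins the estimates valid before and after the entry time. Neither proof in Appendix A needs that analysis.

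Taking $\lambda=1$ in Theorem 2 gives [6, Corollary 1], which concerns initial states in the unit cube. For other initial states, [6, Remark 2] obtains the $\delta$ISS estimate from that condition only after both trajectories have entered the cube. In fact it holds at all times, at the price of larger constants. Let $\bar q$ be the value of $\check q$ at $\lambda=1$.

**Corollary 1.** *If $\bar q<1$, the network (1) is $\delta$ISS for every $\lambda\ge1$, with functions $\beta_\Delta,\gamma_\Delta$ that depend on $\lambda$.*

*Proof.* Lemma 2 with $v=x$, $g=r$, $q=0$ and $w=\check\phi_r$ gives $\|x(k)\|\le\check\sigma_z^{\,k}\lambda+\check\phi_r$. Hence there is a time $K$ from which all admissible trajectories lie in the unit cube.

The states $x(0),\dots,x(K)$ are smooth functions of $(\bar x,u(0),\dots,u(K-1))$, which ranges in a compact box. So, for some $C>0$,

$$\|\Delta x(k)\|\le C\big(\|\Delta\bar x\|+\|\Delta\boldsymbol u\|\big),\qquad k\le K .$$

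From time $K$ on, (7) applies with $\lambda=1$. Calling $\rho$ its rate and $\gamma$ its gain, we get for all $k\ge0$

$$\|\Delta x(k)\|\le C\rho^{k-K}\|\Delta\bar x\|+(C+\gamma)\|\Delta\boldsymbol u\| .\qquad∎$$

## 4. Stability properties of deep GRUs

A deep GRU consists of $M$ layers of the form (1), whose variables and weights carry a superscript $i$. They are connected by

$$u^1=u,\qquad u^i=x^{i-1,+}\quad(i=2,\dots,M).\tag{8}$$

The vectors $x$ and $b_r$ stack those of the layers, and Definitions 1 and 2 refer to the stacked vectors. Assumption 1 is kept, and Assumption 2 is replaced as follows.

**Assumption 3.** The initial states satisfy $\|\bar x^i\|\le\lambda^i$, for fixed but arbitrary $\lambda^1,\dots,\lambda^M\ge1$.

Put $\lambda^0=1$. By Lemma 1, $\|x^i\|\le\lambda^i$ and $\|u^i\|\le\lambda^{i-1}$ at all times. The bounds (2) therefore hold in layer $i$, with constants $\check\sigma_z^i,\check\sigma_f^i,\check\phi_r^i$ obtained by replacing each block $[W\;\;\lambda U\;\;b]$ with $[\lambda^{i-1}W^i\;\;\lambda^iU^i\;\;b^i]$. Define $\check q^i,\check c^i$ by (5), using these constants and $\lambda=\lambda^i$. Bars denote the values obtained when all $\lambda^i=1$.

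After the layers are rescaled, which is a standard device for cascades, the whole network falls under Lemma 2.

**Lemma 3.** *Let $\zeta,q\in[0,1)$ and $c,w\ge0$. Suppose that, for $i=1,\dots,M$ and at all times,*

$$v^{i,+}=z^i\circ v^i+(1-z^i)\circ g^i,\qquad 0\le z^i_j\le\zeta,\qquad \|g^i\|\le q\|v^i\|+c\|v^{i-1,+}\|+w,$$

*where $v^0=0$. Then the stacked vector $v$ satisfies*

$$\|v(k)\|\le\mu\rho^k\|v(0)\|+\gamma w,$$

*where $\mu\ge1$, $\gamma>0$ and $\rho\in[0,1)$ depend only on $\zeta,q,c,M$.*

*Proof.* See Appendix B.

The next two statements hold under Assumptions 1 and 3, and contain [6, Propositions 2 and 3].

**Proposition 1.** *The deep GRU is ISS if $\|U_r^i\|\,\bar\sigma_f^i<1$ for all $i$.*

*Proof.* See Appendix B.

**Proposition 2.** *The deep GRU is $\delta$ISS if $\check q^i<1$ for all $i$. In particular, it is $\delta$ISS if every layer satisfies (6) with its own constants.*

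*Proof.* See Appendix B.

Taking all $\lambda^i=1$ gives [6, Corollary 2]. Again, the restriction to the unit cube can be removed.

**Corollary 2.** *Under Assumption 1, if $\bar q^i<1$ for all $i$, the deep GRU is $\delta$ISS for every choice of the $\lambda^i$ in Assumption 3, with functions that depend on this choice.*

*Proof.* Apply Lemma 2 to the stacked state, with $q=0$, $\zeta=\max_i\check\sigma_z^i$ and $w=\max_i\check\phi_r^i<1$. All admissible trajectories lie in the unit cube from a common time $K$, and a constant $C$ for $k\le K$ exists as in Corollary 1. From time $K$ on, the estimate (B.1) of Proposition 2 applies with all $\lambda^i=1$. Hence, for all $k\ge0$,

$$\|\Delta x(k)\|\le\mu C\rho^{k-K}\|\Delta\bar x\|+(\mu C+\gamma c)\|\Delta\boldsymbol u\| .\qquad∎$$

## 5. Illustrative example

Consider a scalar GRU with $U_r=U_z=\frac14$ and $U_f=1$. Whatever the input weights and the biases,

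$$\bar q<\tfrac14\big(\tfrac14+1\big)+2\cdot\tfrac14=\tfrac{13}{16}.$$

By Corollary 1, this network is $\delta$ISS on every bounded set of initial states, for unity-bounded inputs.

If $|b_z|\ge3$, however, then $1/(1-\check\sigma_z)\ge1+e^3>21$. The right-hand side of (6) is then less than $1-\frac{21}{16}<0$ for every $\lambda\ge1$. The condition $\bar q<1$ is therefore strictly less restrictive than (6).

## 6. Conclusions

The state of a GRU and its derivative obey gated recursions with the same gate. For unity-bounded inputs and bounded sets of initial states, a single estimate for such recursions proves the ISS and $\delta$ISS conditions of [6], for any number of layers. It also replaces the $\delta$ISS inequality with a weaker one that does not depend on the size of the set of initial states. The conditions remain sufficient ones, and no necessity is claimed.

## Appendix A. Proofs for single-layer GRUs

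***Proof of Theorem 1.*** Let $N=\|W_f\;\;U_f\;\;b_f\|$. By (4) and continuity at $q=1$, there is $q\in(0,1)$ with $\|U_r\|\,\sigma(N/q)\le q$. Then, for all $x$ and $u$,

$$\|r\|\le q\|x\|+(1+\|W_r\|)\|u\|+\|b_r\| .\tag{A.1}$$

Indeed, if $\|x\|$ or $\|u\|$ is at least $1/q$, the right-hand side is at least $1$. Otherwise $\|f\|\le\sigma(N/q)$, and (A.1) follows from $|\phi(t)|\le|t|$.

Lemma 2 with $v=x$, $g=r$ and $\zeta=\check\sigma_z$ gives

$$\|x(k)\|\le\rho^k\|\bar x\|+\frac{(1+\|W_r\|)\|\boldsymbol u\|+\|b_r\|}{1-q},$$

and neither $q$ nor $\rho$ depends on $b_r$. ∎

***Proof of Theorem 2.*** Since $\check\sigma_z(1-\check\sigma_z)\le\frac14$, condition (6) implies $\check q<1$. Assume the latter.

For $s\in[0,1]$, run (1) from the state $\bar x_b+s\,\Delta\bar x$ with the input $\boldsymbol u_b+s\,\Delta\boldsymbol u$. These have norms at most $\lambda$ and $1$, so $\|x\|\le\lambda$ and (2) hold. Each $x(k)$ is smooth in $s$, and a dot denotes $\partial/\partial s$. Since $\dot z=z\circ(1-z)\circ(W_z\dot u+U_z\dot x)$, differentiating (1) gives

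$$\dot x^+=z\circ\dot x+(1-z)\circ g,\qquad g=\dot r+z\circ(x-r)\circ(W_z\dot u+U_z\dot x).\tag{A.2}$$

We have $\|z\circ(x-r)\|\le\check\sigma_z(\lambda+\check\phi_r)$ and, by the chain rule,

$$\|\dot r\|\le\|W_r\|\|\dot u\|+\|U_r\|\Big(\check\sigma_f\|\dot x\|+\tfrac14\lambda\|W_f\dot u+U_f\dot x\|\Big).$$

With the constants (5), this yields

$$\|g\|\le\check q\,\|\dot x\|+\check c\,\|\dot u\| .\tag{A.3}$$

Now $\dot x(0)=\Delta\bar x$ and $\|\dot u\|\le\|\Delta\boldsymbol u\|$. By Lemma 2 with $v=\dot x$ and $\zeta=\check\sigma_z$, the right-hand side of (7) bounds $\|\dot x(k)\|$ for every $s$. It therefore bounds the norm of $\Delta x(k)=\int_0^1\dot x(k)\,ds$. ∎

## Appendix B. Proofs for deep GRUs

***Proof of Lemma 3.*** Choose $\varepsilon\in(0,1]$ with $q+2\varepsilon c<1$, and set $\varepsilon_1=1$, $\varepsilon_{i+1}=\varepsilon\,\varepsilon_i$. Let $V$, $G$ and $z$ stack the vectors $\varepsilon_iv^i$, $\varepsilon_ig^i$ and $z^i$. Then

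$$V^+=z\circ V+(1-z)\circ G,$$

and in particular $\|V^+\|\le\|V\|+\|G\|$. Multiplying the bound on $g^i$ by $\varepsilon_i$ gives

$$\|G\|\le q\|V\|+\varepsilon c\,(\|V\|+\|G\|)+w,$$

that is,

$$\|G\|\le\frac{q+\varepsilon c}{1-\varepsilon c}\,\|V\|+\frac{w}{1-\varepsilon c}.$$

The coefficient of $\|V\|$ is less than $1$, so Lemma 2 applies to $V$. The claim follows from $\varepsilon_M\|v\|\le\|V\|\le\|v\|$. ∎

***Proof of Proposition 1.*** Inequality (A.1) was proved without any bound on $u$, so it holds in every layer, with a common $q<1$ (the largest of the $M$ values). By (8), Lemma 3 applies with $v^i=x^i$, $g^i=r^i$ and

$$\zeta=\max_i\check\sigma_z^i,\qquad c=1+\max_i\|W_r^i\|,\qquad w=c\|\boldsymbol u\|+\|b_r\| .$$

Its conclusion is the ISS estimate, and $\zeta,q,c$ do not depend on $b_r$. ∎

***Proof of Proposition 2.*** As before, (6) in layer $i$ implies $\check q^i<1$. Interpolate the initial states and the inputs as in the proof of Theorem 2. Then (A.2) and (A.3) hold in each layer, with $\dot u^1=\dot u$ and $\dot u^i=\dot x^{i-1,+}$ for $i\ge2$. Apply Lemma 3 with $v^i=\dot x^i$ and

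$$\zeta=\max_i\check\sigma_z^i,\qquad q=\max_i\check q^i,\qquad c=\max_i\check c^i,\qquad w=c\|\Delta\boldsymbol u\| .$$

Integrating over $s\in[0,1]$ gives

$$\|\Delta x(k)\|\le\mu\rho^k\|\Delta\bar x\|+\gamma c\,\|\Delta\boldsymbol u\|,\tag{B.1}$$

so the network is $\delta$ISS. ∎
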